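# Limits of Safe Presentations of Substitutes Valuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidding language is *safe* if its bids can be recognized and evaluated in polynomial time and always denote substitutes valuations. We show that, unless the polynomial hierarchy collapses, no safe language has polynomial-length bids approximating all efficiently computable substitutes valuations on $n$ items within a factor $n^{1/28}$. Without any assumption, every safe language needs bids of length $2^{\Omega(n)}$, for infinitely many $n$, to agree exactly with certain short lists of package values that are consistent with substitutes. Finally, a most concise safe language, up to polynomials, exists iff an optimal propositional proof system does.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics; F.1.3 [Complexity Measures and Classes]

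**General Terms:** Economics, Theory

**Keywords:** substitutes, bidding languages, satiation, matroids

## 1. BACKGROUND

A valuation on a finite set of items is a monotonic set function $v$ with $v(\emptyset)=0$. Write $v(S\mid T)=v(S\cup T)-v(T)$. By [19], $v$ is substitutes iff it is submodular and, for all $S$ and distinct $a,b,c\notin S$,

$$v(S+a+c)+v(S+b)\le\max\{v(S+a+b)+v(S+c),\ v(S+b+c)+v(S+a)\}.\tag{1}$$

A (matroid) *rank function* is an integer-valued submodular valuation $r$ with $r(S)\le|S|$. Rank functions are substitutes.

In [6], Bing, Lehmann and Milgrom asked for concise ways of describing valuations in which the description itself guarantees the substitutes property. They offered two, S- and H-presentations, and found that neither captures the whole class. Later proposals were refuted one at a time. Endowed assignment valuations [12] were shown incomplete in [17], positive combinations of rank functions in [3], and matroid-based valuations in [14]. For product-mix bids of both signs, checking validity is coNP-complete [2].

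The strongest published obstacle known to us that applies to all languages comes from counting. Balcan and Harvey [1] constructed so many rank functions that polynomial-length descriptions cannot approximate them all better than $\tilde\Omega(n^{1/3})$. Counting says nothing, however, about an agent who already has a short description of her preferences, such as a program or a list of package values. It leaves open that a well-chosen language lets every such agent bid concisely and with the guarantee.

We rule this out. For programs, Theorem 1 excludes even an $n^{1/28}$-approximation, assuming $\mathrm{coNP}\not\subseteq\mathrm{MA}$. The inclusion would collapse the polynomial hierarchy [7], and some assumption is necessary (Section 6). For lists that must be matched exactly, Theorem 2 gives an unconditional exponential bound. Theorem 3 shows that the search for a best language is the search for an optimal proof system, a question raised in [16]. The related problem of extending a list of values to a submodular function was studied in [5].

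## 2. SAFE PRESENTATIONS

Think of a clearinghouse that receives a file from each hospital. It must be able to reject a malformed file and to compute the value of any team of doctors from a well-formed one. It must also be certain that every well-formed file describes a substitutes valuation. We require nothing else.

DEFINITION 1. *A* language *is a polynomial-time decidable set of strings, its* presentations. *A presentation $w$ denotes a valuation $v_w$ with rational values. The list of items is computable in polynomial time from $w$, and $v_w(S)$ from $w$ and $S$. The language is* safe *if every $v_w$ is substitutes.*

S-presentations, H-presentations and endowed assignments with rational data form safe languages. So do arbitrary circuits accompanied by a proof, in a fixed sound system, that they compute a substitutes valuation.

We say that $u$ *approximates $v$ within $\alpha$* if $v\le\gamma u\le\alpha v$ for some $\gamma>0$.

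## 3. DISCOUNTS AND SATIATION

Suppose that certain teams of $\ell$ workers are so redundant that each is worth at most $s$. Subtracting $\ell-s$ for every such team is harmless while the teams involved are nearly independent. Satiation at a suitable level $k$ ensures that only a few teams are ever involved together. When the initial valuation is cardinality, this is essentially the construction of [1]. We need it over an arbitrary rank function, so as to apply it twice.

LEMMA 1. *Let $r$ be a rank function and $\mathcal A$ a family of $\ell$-item sets. Let $s\le\ell$, $b$ and $k\le sb/4$ be positive integers. Assume that $r(A\mid\bigcup Y)\ge\ell-s/2$ whenever $Y\subseteq\mathcal A$, $|Y|\le b$ and $A\in\mathcal A\setminus Y$. Put*

$$\Delta(S,Y)=r\big(S\cup\textstyle\bigcup Y\big)-(\ell-s)|Y|,\qquad r'(S)=\min\Big\{k,\ \min_{|Y|\le b}\Delta(S,Y)\Big\}.$$

*Then $r'$ is a rank function, and $r'(A)\le s$ for all $A\in\mathcal A$.*

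*Proof.* Adding the members of $Y$ one at a time gives

$$\Delta(S,Y)\ge\Delta(\emptyset,Y)\ge s|Y|/2\qquad(|Y|\le b).\tag{2}$$

So $r'(\emptyset)=0$. Clearly $r'$ is monotonic, integer-valued and at most $r$, and $r'(A)\le\Delta(A,\{A\})\le s$.

The submodular inequality for $S,T$ follows from monotonicity if $r'(S)=k$ or $r'(T)=k$. Otherwise $r'(S)=\Delta(S,Y)$ and $r'(T)=\Delta(T,Z)$, with $|Y|,|Z|<b/2$ by (2). Then $|Y\cup Z|\le b$, and

$$\Delta(S,Y)+\Delta(T,Z)\ge\Delta(S\cup T,Y\cup Z)+\Delta(S\cap T,Y\cap Z)\ge r'(S\cup T)+r'(S\cap T).\qquad\square$$

Call $Y$ *critical* for $S$ if it is an inclusion-minimal minimizer of $\Delta(S,Y)$ subject to $|Y|\le b$. Every member $A$ of a critical family satisfies

$$r\big(A\mid S\cup\textstyle\bigcup(Y-A)\big)<\ell-s.\tag{3}$$

To evaluate $r'$ in polynomial time, given an algorithm for $r$, it suffices to find *candidates*: for any $S$ with $|S|\le k$, a family of at most $b$ sets that contains a critical family. Indeed, we can then minimize the submodular function $\Delta(S,\cdot)$ over subfamilies of the candidates [10]. This tests independence, and the greedy algorithm computes ranks.

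We also need a standard counting bound.

LEMMA 2. *Suppose subsets of an $N$-set have size at least $T>0$ and pairwise intersections of size at most $d$. If $T^2\ge2dN$, there are at most $2N/T$ of them.*

*Proof.* Any $M=\lfloor2N/T\rfloor+1$ of them would cover at least $MT-d\binom M2\ge MT/2>N$ points. $\square$

## 4. APPROXIMATE PRESENTATIONS

The main theorem applies even to languages that guarantee only submodularity.

THEOREM 1. *Let $\mathcal L$ be a language whose valuations are all submodular, for example a safe language. Suppose there is a polynomial $p$ with the following property: every rank function on $n$ items computed by a circuit of size $c$ is approximated within $n^{1/28}$ by some $v_w$ with $|w|\le p(n+c)$. Then $\mathrm{coNP}\subseteq\mathrm{MA}$.*

We attach to each formula some bundles that should be cheap and some that should be valuable. If the formula is unsatisfiable, an efficiently computable rank function meets these requirements. If it is satisfiable, no submodular valuation comes close. A presentation therefore serves as a refutation.

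### 4.1 Curves and lines

Let $\varphi$ be a nonempty list of triples from $\{1,\dots,m\}$. It is *satisfiable* if some $x\in\{0,1\}^m$ has exactly one 1 in each triple. This problem is NP-complete [20]. By adding unused variables we may assume that $m$ is large. Set

$$\alpha=m^{22},\quad d=2m,\quad h=2048\alpha^2m,\quad\sigma=32dh,\quad t=16\alpha m\sigma,$$

$$\rho=\sigma h,\quad b=\rho/2,\quad R=b^2/2.$$

These choices give

$$(\sigma/4)^2=2d\rho,\qquad 8\alpha tb=R/4.\tag{4}$$

Take a prime $q$ with $2R\le q\le4R$. Let $\mathbb F=\mathbb F_q$, and fix $\Lambda\subseteq\mathbb F\setminus\{1,\dots,m\}$ with $|\Lambda|=t$. The items are the triples $(j,\lambda,y)\in\mathbb F\times\Lambda\times\mathbb F^2$. Their number is $n=q^3t=O(\alpha^{27}m^{21})$, so $n^{1/28}\le\alpha$ for large $m$. The items with first coordinate $j$ form the *slice* $E_j$.

For $j\in\mathbb F$, let $\mathcal C_j$ consist of the pairs $P=(f,g)$ of polynomials over $\mathbb F$, with $\deg f\le m$ and $\deg g\le2m$, such that

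- $g(i)=f(i)$ for $i=1,\dots,m$;
- $f(i_1)+f(i_2)+f(i_3)=j$ for every triple of $\varphi$.

Each $\mathcal C_j$ contains the constant pair $(j/3,j/3)$ and is a coset of the vector space $\mathcal C_0$. A *curve* is a bundle

$$\{(j,\lambda,P(\lambda)):\lambda\in\Lambda\},\qquad j\in\mathbb F,\ P\in\mathcal C_j.$$

A *line* is a bundle

$$\{(j,\lambda,y+j(a,a^2)):j\in\mathbb F\},\qquad\lambda\in\Lambda,\ y\in\mathbb F^2,\ a\in\mathbb F.$$

The line is *level* if $a=0$ and *sloped* otherwise. A curve lies within one slice, whereas a line has one item in each slice. Two curves share at most $d$ items, and two lines share at most one.

Unsatisfiability enters only through the next lemma. Encoding Boolean values by one squaring identity is the device of square span programs [9].

LEMMA 3. *Let $\varphi$ be unsatisfiable.*

*(a) Given two curves in different slices, at most $d$ lines meet both.*

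*(b) Given at most $\rho$ lines, at most $b$ slices contain a curve that meets $\sigma/4$ or more of them.*

*Proof.* Let the curves come from $P\in\mathcal C_j$ and $P'\in\mathcal C_{j'}$. Put $(f,g)=(P-P')/(j-j')\in\mathcal C_1$. For each $\lambda$, at most one line meets both curves, and such a line forces $g(\lambda)=f(\lambda)^2$. More than $d$ lines would give $g=f^2$. Then $f(i)^2=f(i)$ for $i\le m$, and these Boolean values satisfy $\varphi$ because $q>3$. This proves (a).

For (b), choose one such curve in each such slice and consider the set of given lines that it meets. By (a), (4) and Lemma 2, there are at most $8\rho/\sigma=8h\le b$ of these sets. $\square$

### 4.2 The valuation

First we discount the curves. In each slice, apply Lemma 1 to the cardinality function and the family of curves, with $(t,\sigma,16h,\rho)$ in place of $(\ell,s,b,k)$. The hypothesis holds because $16hd=\sigma/2$. Call the resulting rank function $r_j$.

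LEMMA 4. *Let $X\subseteq E_j$ with $|X|\le\rho$.*

*(a) At most $8|X|/\sigma$ curves have $\sigma/4$ or more items in $X$, and they can be listed in polynomial time.*

*(b) If $e\in X$ and $r_j(e\mid X-e)=0$, then $e$ lies on a curve with more than $\sigma/2$ items in $X$.*

*Moreover, $r_j$ can be evaluated in polynomial time.*

*Proof.* The bound in (a) follows from Lemma 2 and (4). Given $N$ points of $\mathbb F^2$, whose first coordinates need not be distinct, the algorithm of [11] lists in polynomial time all polynomials of degree at most $d$ through more than $\sqrt{dN}$ of them. Apply it to the projections of $X$ on $(\lambda,y_1)$ and on $(\lambda,y_2)$, and test all resulting pairs. This finds every required curve, since $\sigma/4>\sqrt{d\rho}$.

By (3), a curve in a critical family for a set $S$ has more than $\sigma$ items covered by $S$ and the other curves of the family. Those curves cover at most $\sigma/2$, so more than $\sigma/2$ lie in $S$. Hence (a) supplies at most $8h$ candidates, and $r_j$ can be evaluated.

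For (b), take a minimal dependent set $C\subseteq X$ containing $e$, and a critical family $Y$ for $C$. Since $r_j(C)=|C|-1<\rho$, we have $\Delta(C,Y)=|C|-1$. If $e\notin\bigcup Y$, then $\Delta(C-e,Y)=|C|-2$, although $C-e$ is independent. So $e$ lies on a curve of $Y$, and that curve has more than $\sigma/2$ items in $C$. $\square$

Next we discount the sloped lines.

LEMMA 5. *If $\varphi$ is unsatisfiable, there is a rank function $v$, computable in polynomial time given $\varphi$, that is at most $\sigma$ on curves, at most $8b$ on sloped lines, and equal to $R$ on level lines.*

*Proof.* Let $r(S)=\sum_jr_j(S\cap E_j)$. For a line $L$, write $e_j$ for its item in $E_j$. Then $r(L\mid X)$ is the number of $j$ for which $X\cap E_j$ does not span $e_j$.

Let $Y$ be a family of at most $b$ lines, and let $L$ be another line. Suppose $\bigcup Y$ spans $e_j$. Either $e_j$ is on a line of $Y$, or by Lemma 4(b) some curve in $E_j$ meets more than $\sigma/2$ lines of $Y+L$. Each case occurs for at most $b$ values of $j$, the second by Lemma 3(b). Thus

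$$r\big(L\mid\textstyle\bigcup Y\big)\ge q-2b.\tag{5}$$

So Lemma 1 applies to $r$ and the sloped lines, with $(q,8b,b,R)$ in place of $(\ell,s,b,k)$. Let $v$ be the result. It has the two required upper bounds. For a level line $L$, (2) and (5) give $\Delta(L,Y)\ge q-2b\ge R$, so $v(L)=R$.

It remains to find candidates for a set $S$ with $|S|\le R$. Call a slice *crowded* if it contains more than $b$ items of $S$. At most $b/2$ slices are crowded. Call a curve *seen* if its slice is not crowded and it has at least $\sigma/4$ items in $S$. By Lemma 4(a), the seen curves can be listed, and there are at most $8R/\sigma=4b^2/\sigma$ of them.

The candidates are the sloped lines with at least $2b$ items in $S$ or at least $2b$ items on seen curves. There are only polynomially many lines, so the candidates can be found by inspection.

By Lemma 2, at most $b/2$ candidates are of the first kind. One of the second kind meets at least $2b(2b-1)\ge2b^2$ ordered pairs of seen curves in different slices. By Lemma 3(a) and (4), the number of the second kind is at most

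$$\frac{d\,(4b^2/\sigma)^2}{2b^2}=\frac b8.$$

So there are at most $b$ candidates.

Finally, let $Y$ be critical for $S$, and let $L\in Y$. By (3), $S\cup\bigcup(Y-L)$ spans $e_j$ for more than $8b$ values of $j$. Discard $j$ if

- $E_j$ is crowded, or
- $e_j$ lies on another line of $Y$, or
- some curve in $E_j$ meets at least $\sigma/4$ lines of $Y$.

At most $b/2+b+b$ values are discarded, so more than $4b$ remain. For each remaining $j$, the set $X=(S\cup\bigcup Y)\cap E_j$ has at most $2b=\rho$ items. If $e_j\notin S$, then $X-e_j$ spans $e_j$, and Lemma 4(b) places $e_j$ on a curve with more than $\sigma/2$ items in $X$. Fewer than $\sigma/4$ of these lie in $\bigcup Y$, so the curve is seen. Hence $L$ is a candidate. $\square$

### 4.3 Satisfiable formulas

A satisfying assignment lets us weave lines and curves into a grid. We mask the assignment by a random element of $\mathcal C_0$, in the manner of a random self-reduction [4]. No single curve then reveals which lines of the grid are level.

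LEMMA 6. *Let $\varphi$ be satisfiable. Let $u$ be a submodular valuation that is at most $\alpha$ on single items, at most $8\alpha b$ on sloped lines, and at least $R$ on level lines. Then the fraction $\eta$ of curves on which $u$ exceeds $\alpha\sigma$ is greater than $1/(16\alpha)$.*

*Proof.* Let $x$ satisfy $\varphi$, and let $f_0$ have degree less than $m$, with $f_0(i)=x_i$. For $c\in\mathbb F$, put

$$f_c(\lambda)=f_0(\lambda)+c\prod_{i=1}^m(\lambda-i),\qquad P_c=(f_c,f_c^2)\in\mathcal C_1.$$

Let $\Lambda_c$ be the set of zeros of $f_c$ in $\Lambda$. These sets partition $\Lambda$, because the product does not vanish there. Each has at most $m$ elements, because $x\ne0$. So at least $t/m$ of them are nonempty.

Choose $c$ uniformly among the indices with $\Lambda_c\ne\emptyset$. Independently, choose $Q\in\mathcal C_0$ uniformly. Consider the grid of items

$$\big(j,\lambda,Q(\lambda)+jP_c(\lambda)\big),\qquad j\in\mathbb F,\ \lambda\in\Lambda.$$

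Fixing $j$ gives a curve $\Gamma_j$. For every $c$, the pair $Q+jP_c$ is uniform in $\mathcal C_j$. So $\Gamma_j$ is a uniform curve of $E_j$, independent of $c$. Fixing $\lambda$ gives a line, which is level iff $\lambda\in\Lambda_c$.

Let $W$ be the union of the sloped lines of the grid. By (4), $u(W)\le8\alpha tb=R/4$. Let $L=\{e_j:j\in\mathbb F\}$ be the level line of the grid with the least $\lambda$. Submodularity gives

$$R\le u(L)\le R/4+\sum_ju(e_j\mid\Gamma_j\cap W).\tag{6}$$

Fix $j$ and condition on $\Gamma_j=\Gamma$. Let $\Gamma^c$ be the part of $\Gamma$ with $\lambda\in\Lambda_c$. The $j$th term of the sum is at most $u(\Gamma^c\mid\Gamma\setminus\Gamma^c)$. The parts partition $\Gamma$, so

$$\sum_cu(\Gamma^c\mid\Gamma\setminus\Gamma^c)\le u(\Gamma).$$

The index $c$ is still uniform. If $u(\Gamma)\le\alpha\sigma$, the conditional expectation of the $j$th term is therefore at most $\alpha\sigma m/t=1/16$. In all cases the term is at most $\alpha$.

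Taking expectations in (6) gives $3R/4\le q(1/16+\alpha\eta)$. Since $q\le4R$, we get $\alpha\eta\ge1/8$. $\square$

*Proof of Theorem 1.* We give an MA protocol for unsatisfiability. Merlin sends a string $w$ of polynomial length, and Arthur proceeds as follows.

1. He checks that $w$ is a presentation on the $n$ items and that $v_w$ is positive on all level lines.
2. He scales $v_w$ to a valuation $u$ whose least value on a level line is $R$.
3. He checks the bounds of Lemma 6 on all items and all sloped lines.
4. He samples $32\alpha$ uniform curves by linear algebra, and accepts iff $u\le\alpha\sigma$ on all of them.

If $\varphi$ is unsatisfiable, the rank function $v$ of Lemma 5 has a circuit of polynomial size. Merlin can therefore send $w$ with $v\le\gamma v_w\le\alpha v$. Arthur's scaling factor is at most $\gamma$, so $u\le\alpha v$ and he accepts.

If $\varphi$ is satisfiable and steps 1–3 succeed, then $u$ is submodular by the guarantee of $\mathcal L$. By Lemma 6, step 4 accepts with probability at most $(1-1/(16\alpha))^{32\alpha}<1/7$. $\square$

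## 5. TABLES

A *table* is an explicit list of bundles with prescribed values. A valuation *fits* the table if it takes exactly these values. We show that a short table can impose exponentially many conditions on a substitutes valuation.

The first step stores many rank functions in one, each unlocked by its own bundle, or *key*. A rank function $r_1$ is a *quotient* of $r_0$ if $r_0-r_1$ is monotonic, that is, if no marginal value under $r_1$ exceeds the corresponding one under $r_0$. The next lemma combines the lifts of Higgs [13] with the use of codes in Knuth's construction [15]. Once again, satiation keeps the pieces from interfering.

LEMMA 7. *Let $r_0$ be a rank function on $E$, let $\rho=|E|$, and let $r_1,\dots,r_N$ be quotients of $r_0$. Let $K_1,\dots,K_N$ be sets of size $D\ge\rho$ in a pool $P$ disjoint from $E$, with $|K_i\setminus K_j|\ge2\rho$ for $i\ne j$. For $S\subseteq E$ and $Y\subseteq P$, put*

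$$r(S\cup Y)=\min\Big\{r_0(S)+|Y|,\ \min_{i\ge1}\big(r_i(S)+|Y\cup K_i|\big),\ D+\rho\Big\}.\tag{7}$$

*Then $r$ is a rank function extending $r_0$, and*

$$r(S\cup Y\cup K_i)=D+\min\{r_i(S)+|Y\setminus K_i|,\ \rho\}.\tag{8}$$

*Proof.* Everything except submodularity can be read off (7). Call its terms $f_0,f_1,\dots,f_N,f_\infty$. Each is submodular. If $f_a-f_b$ is monotonic, then

$$f_a(X)+f_b(X')\ge f_a(X\cap X')+f_b(X)-f_b(X\cap X')+f_b(X')\ge f_a(X\cap X')+f_b(X\cup X').$$

This handles every pair of terms except those of two distinct keys. For these, let $Y,Y'$ be the parts of $X,X'$ in $P$. Then

$$f_i(X)+f_j(X')\ge|Y\cap Y'|+|K_i\cup K_j|\ge|Y\cap Y'|+D+2\rho\ge f_0(X\cap X')+f_\infty.\qquad\square$$

Suitable keys in a pool of $O(\rho+\log N)$ items can be found in time polynomial in $\rho$ and $N$. Greedily choose $N$ binary words of length $e=O(\log N)$ at pairwise distance at least $e/4$. Give each position two blocks of $\lceil8\rho/e\rceil$ items, and let each word select one block per position.

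A *rule* $(A,B,U,\kappa)$ consists of three subsets of $E$ and an integer. Its main requirement is

$$v(A\cup Y)=v(B\cup Y)\quad\text{for all }Y\subseteq U.\tag{9}$$

A rank function $r$ *obeys* the rule if it satisfies (9) and also $r(A)=|A|$, $r(U\mid A)=\kappa$, and $r(u\mid A)=1$ for all $u\in U$.

LEMMA 8. *From $N$ rules on $E$ one can compute, in polynomial time, a table on a superset of $E$ with $O(|E|+\log N)$ items such that:*

*(a) every submodular valuation that fits it satisfies (9) for every rule;*

*(b) every rank function $r$ on $E$ that obeys the rules extends to a rank function that fits it, and the extension is computable in polynomial time with an oracle for $r$.*

*Proof.* Let primes denote copies in a disjoint copy $E'$ of $E$. Give each rule a key $V$ in a new pool $P$, with parameter $\rho=|E|$ and key size $D$. Put $F=E\cup E'\cup P$. For each rule and each $C\in\{A,B\}$, take a key $W$ in a second new pool, with parameter $|F|$ and key size $D^*$.

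Write $G=W\cup C\cup V$. For each rule and each $C$, the table prescribes

$$v(C)=|A|,\qquad v(C\cup U)=|A|+\kappa,\qquad v(V)=D,\qquad v(V\cup U')=D+\kappa,$$

$$v(G)=D^*,\qquad v(G\cup U)=v(G\cup U')=D^*+\kappa,$$

$$v(G+u)=v(G+u')=v(G+u+u')=D^*+1\qquad(u\in U).$$

(a) Let $Y\subseteq U$. Submodularity gives $v(Y\mid C)\ge v(Y\mid G)$ and $v(U\mid C\cup Y)\ge v(U\mid G\cup Y)$. The left sides sum to $\kappa$, and so do the right sides. Hence $v(Y\mid C)=v(Y\mid G)$. In the same way, $v(Y'\mid V)=v(Y'\mid G)$. The last line of the table gives $v(Y\mid G)=v(Y\cup Y'\mid G)=v(Y'\mid G)$. Thus $v(C\cup Y)=|A|+v(Y'\mid V)$ for both choices of $C$.

(b) Apply Lemma 7 to the cardinality function on $E'$, storing $T'\mapsto r(T\cap U\mid A)$ under the key $V$ of each rule. This gives a rank function $r'$ on $E'\cup P$. For each rule and each $C$, define a rank function on $F$ by

$$s(S\cup T'\cup Y)=\min\big\{r(S\cup(T\cap U)\mid C)+|Y\setminus V|,\ \rho\big\},$$

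where $S,T\subseteq E$ and $Y\subseteq P$. Its restriction to $E$ is $r(\cdot\mid C)$. By (8) and (9), its restriction to $E'\cup P$ is $r'(\cdot\mid V)$. By submodularity, its marginal values are therefore bounded by those of the direct sum $r\oplus r'$. So $s$ is a quotient of that sum.

Apply Lemma 7 to $r\oplus r'$, storing each $s$ under its key $W$. The result extends $r\oplus r'$, which gives the first line of the table. Equation (8) gives the other two. Both applications have polynomially many keys, so (7) can be evaluated directly. $\square$

A *dependency formula* $\Phi$ [18] has universal Boolean variables $z_1,\dots,z_m$, existential variables each allowed to depend on a specified set of the $z_j$, and a list of three-literal clauses. It is *true* if some functions with the allowed dependencies satisfy all clauses for all $z$.

LEMMA 9. *From $\Phi$ one can compute, in polynomial time, a table $\mathcal T_\Phi$ on $n$ items, with $m\le n=O(m+\log|\Phi|)$, such that:*

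*(a) if $\Phi$ is true, a rank function fits $\mathcal T_\Phi$, and it is computable in polynomial time with an oracle for the satisfying functions;*

*(b) if a substitutes valuation fits $\mathcal T_\Phi$, then $\Phi$ is true.*

*Proof.* Assume $m\ge3$, and regard $z_j$ as a variable that may depend on $z_j$ only. Give all variables and clauses distinct binary names of a common length $O(\log|\Phi|)$. An *address* is a string $\omega=(y,z)$, where $y$ has the length of a name. Let $\mu$ be the length of an address.

Give each position of an address two blocks of 8 items, one for each bit. A partial address $\pi$ selects a union of blocks $K_\pi$. The set $E$ consists of these $16\mu$ items and four more, $a,b,c,d$. For a valuation $v$ and $T\subseteq\{a,b,c,d\}$, write

$$g_\omega(T)=v(T\cup K_\omega)-8\mu.$$

We shall enforce the following conditions for all $z$.

1. For a variable $x$: $g_{x,z}(\emptyset)=0$ and $g_{x,z}(ab)=g_{x,z}(ac)=g_{x,z}(d)=1$.
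2. The number $g_{x,z}(ad)$ depends only on the coordinates allowed to $x$. It equals $1+z_j$ if $x$ is $z_j$.
3. For a clause $y$: $g_{y,z}$ is 1 on singletons, and $g_{y,z}(ad)=2$.
4. Let $(T_1,T_2,T_3)=(ab,bc,cd)$. Then $g_{y,z}(T_i)$ equals $g_{x,z}(ad)$ if the $i$th literal of $y$ is $x$, and $g_{x,z}(bc)$ if it is $\neg x$.

These conditions amount to their numerical values at $z=0$ and at the unit vectors, together with polynomially many statements of the form

$$g_{\pi\cup\tau}(T)=g_{\pi'\cup\tau}(T')\quad\text{for all completions }\tau.\tag{10}$$

Here $|T|=|T'|$, and $\pi,\pi'$ fix the same positions: the name and at most one $z_j$. For each such statement take the rule

$$A=T\cup K_\pi,\qquad B=T'\cup K_{\pi'},\qquad\kappa=8\mu+4-|A|,$$

with $U$ the union of both blocks of all unfixed positions. Then (9) implies (10). The table $\mathcal T_\Phi$ consists of those numerical values and the table of Lemma 8.

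(b) A substitutes valuation that fits $\mathcal T_\Phi$ satisfies conditions 1–4. Declare $x$ true at $z$ iff $g_{x,z}(ad)\ge2$. By condition 2, this respects the dependencies and gives each $z_j$ its own value. At the address of a variable, submodularity gives

$$g(ad)+g(bc)\le g(d)+g(a)+g(abc)\le g(d)+g(ab)+g(ac)=3.$$

So $g(bc)\ge2$ implies that the variable is false. At the address of a clause, two applications of (1) give

$$2=g(ad)\le\max\{g(ac),g(cd)\}\le\max\{g(ab),g(bc),g(cd)\}.$$

By condition 4, some literal of the clause is true.

(a) Fix satisfying functions, and define rank functions $r_\omega$ on $\{a,b,c,d\}$ as follows.

- For a true variable, count how many of the groups $\{a,b,c\}$ and $\{d\}$ the bundle meets.
- For a false variable, count the items other than $a$.
- For a clause, delete from the path $a,b,c,d$ each edge $T_i$ whose literal is true, and count the components that the bundle meets.
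- For an unused name, count all items.

Store each $r_\omega$ under $K_\omega$ by Lemma 7, starting from the cardinality function. For the resulting $r$, (8) gives $g_\omega=r_\omega$, so conditions 1–4 hold.

We check that $r$ obeys the rules. Evaluate (7) at $A\cup Y$, where $Y\subseteq U$. The term of an address that disagrees with $\pi$ exceeds the first term, since at least 8 items of its key are missing. The other terms are the same for $A\cup Y$ and $B\cup Y$, by (10). This gives (9).

At least two positions are unfixed. So $A$ and $A+u$ miss a whole block of every key and have fewer than $8\mu$ items, which makes them independent. Also $A\cup U$ contains at least $8\mu+16$ pool items, so its rank is $8\mu+4$. Lemma 8(b) now applies.

Finally, the term of $\omega$ in (7) is smaller than both the first and the last term only if $|K_\omega\setminus Y|\le3$ and $|Y\setminus K_\omega|\le3$. In that case $\omega$ can be read off $Y$. So $r$ is computable in polynomial time with the oracle. $\square$

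## 6. EXACT PRESENTATIONS

Consider a hospital that has values for only polynomially many teams, and would be content with any substitutes valuation agreeing with them. Even this hospital cannot always be served concisely.

THEOREM 2. *There is a polynomial $p$ such that, for every safe language $\mathcal L$, there is $c>0$ with the following property. For infinitely many $n$, some table on $n$ items with at most $p(n)$ entries is fitted by a rank function, but by no $v_w$ with $w\in\mathcal L$ and $|w|<2^{cn}$.*

*Proof.* By the nondeterministic time hierarchy [21], some set $H$ lies in $\mathrm{NTIME}(2^\ell)$ but not in $\mathrm{NTIME}(2^{\ell/2})$. A one-tape machine accepts $H$ in time $2^{O(\ell)}$.

The usual tableau construction turns an input of length $\ell$ into a dependency formula $\Phi$ of polynomial size, with $m=\Theta(\ell)$, that is true iff the input is in $H$. Six groups of universal variables name six cells. Existential variables depending on one group each give the contents of these cells. The clauses require equal cells to have equal contents, $2\times3$ windows to be legal, and the first and last rows to be the initial and a fixed accepting configuration. Auxiliary variables depending on all of $z$ put this in three-literal form.

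The table $\mathcal T_\Phi$ has $n=\Theta(\ell)$ items and polynomially many entries. Suppose that, for all but finitely many inputs in $H$, a presentation shorter than $2^{cn}$ fits it. By Lemma 9(b) and safety, no presentation fits it for an input outside $H$. Guessing and checking a presentation then accepts $H$ in time $\ell^{O(1)}2^{O(c\ell)}$. For small $c$ this is a contradiction. Lemma 9(a) supplies the rank functions. $\square$

The bound is best possible up to the constant $c$. Complete lists of values, checked against the characterization in Section 1, form a safe language in which every rank function has length $2^{O(n)}$. The theorem does not assert that its rank functions have small circuits.

One might still hope for a language that is as good as any other. Say that $\mathcal L$ *simulates* $\mathcal L'$ if every valuation with a presentation $w\in\mathcal L'$ has one in $\mathcal L$ of length polynomial in $|w|$. A *proof system* is a sound and complete polynomial-time checker for proofs of propositional tautologies. It is *optimal* [16] if, for every other system, a tautology $\psi$ with a proof $\pi$ there has a proof in it of length polynomial in $|\psi|+|\pi|$. The next theorem is in the spirit of the connection found in [8] between proof systems and logics for polynomial time.

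THEOREM 3. *Some safe language simulates all safe languages iff there is an optimal proof system.*

*Proof.* Suppose $\mathcal L$ is such a language. Given a propositional formula $\psi$, make its variables universal and add an existential variable, depending on all of them, for each gate. Require the gates to be correct and the output to be 1. The resulting $\Phi$ is true iff $\psi$ is a tautology. In that case the rank function $r_\psi$ of Lemma 9(a) is computable in polynomial time from $\psi$.

Accept as a proof of $\psi$ any presentation in $\mathcal L$ that fits $\mathcal T_\Phi$. This is sound by Lemma 9(b). For any proof system, the pairs $(\psi,\pi)$ in which $\pi$ proves $\psi$, read as presentations of $r_\psi$, form a safe language. Since $\mathcal L$ simulates it, our system is complete and optimal.

Conversely, let $\Pi$ be optimal. By the characterization in Section 1, from a circuit $C$ we can compute in polynomial time a formula $\psi_C$ that is a tautology iff $C$ computes a substitutes valuation. The pairs consisting of $C$ and a $\Pi$-proof of $\psi_C$ form a safe language $\mathcal L_\Pi$.

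Let $\mathcal L'$ be any safe language, and let $C_w$ be a circuit for $v_w$ computed in polynomial time from $w\in\mathcal L'$. Extend $\Pi$ by accepting $w$ as a proof of $\psi_{C_w}$. This is again a proof system. By optimality, $\psi_{C_w}$ has a $\Pi$-proof of length polynomial in $|w|$. So $\mathcal L_\Pi$ simulates $\mathcal L'$. $\square$

If $\mathrm{NP}=\mathrm{coNP}$, some $\Pi$ has polynomial-length proofs of all tautologies. Then $\mathcal L_\Pi$ presents every efficiently computable substitutes valuation exactly and concisely. So the lower bound of Theorem 1 cannot be made unconditional without proving $\mathrm{NP}\ne\mathrm{coNP}$. We do not know whether that weaker assumption suffices, or what the best exponent is.
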